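\documentclass[12pt]{iopart}

\usepackage{iopams}
\usepackage{amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\dist}{\mbox{\rm dist}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\QED}{\hfill $\blacksquare$\smallskip\par}

\begin{document}

\title{A sharp sparsity bound for iterative thresholding in the square-root Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{indented}
\item[]
\end{indented}

\begin{abstract}
We consider SQRT-ISTA, the soft-thresholding iteration for the square-root Lasso whose threshold is proportional to the current residual. Since this threshold may vanish, the algorithm can end at an exact fit of the data which is not a minimiser. We ask how many coefficients it can use to do so. For any bounded operator $A$, any data, any regularisation parameter $\mu$ and any stepsize up to $1/\|A\|^2$, we prove that the iteration started from zero has a limit with fewer than $2\|A\|^2/\mu^2$ nonzero coefficients, and that every iterate has fewer than $4\|A\|^2/\mu^2$. Hence, with $m$ measurements, it converges to a minimiser for almost all data as soon as $\mu\geq\sqrt{2/m}\,\|A\|$. The constant $2$ is optimal, both in the bound and in the condition on $\mu$, although the corresponding constant for the minimisers is $1$. We show that a few warm starts close this gap, and we extend the bounds and their optimality to the group square-root Lasso.
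\end{abstract}

\section{Introduction}
\label{intro}

Let $A\neq 0$ be a bounded linear operator between two real separable Hilbert spaces $\mathcal{F}$ and $\mathcal{G}$, and suppose that an object $f$ is to be recovered from a noisy measurement $g$ of $Af$. We fix an orthonormal basis $\{\varphi_\gamma\}_{\gamma\in\Gamma}$ of $\mathcal{F}$ and write $f_\gamma=(f,\varphi_\gamma)$ and $\|f\|_1=\sum_\gamma|f_\gamma|$. The number of nonzero coefficients of $f$ is denoted by $\|f\|_0$. When this number is expected to be small, one may estimate the object by the ``square-root Lasso'' \cite{Belloni2011}, i.e. by minimising
\begin{equation}\label{phi}
\Phi_\mu(f)=\|Af-g\|+\mu\,\|f\|_1
\end{equation}
for some $\mu>0$.

Boccacci, De Mol and Loris \cite{Boccacci2025} study the following scheme for this problem, which they call SQRT-ISTA:
\begin{equation}\label{iter}
f_{k+1}=S_{2\tau\mu\sigma_k}\left(f_k+\tau A^*(g-Af_k)\right),\qquad \sigma_k=\|Af_k-g\|.
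\end{equation}
Here $\tau>0$ is the stepsize and $S_t$ replaces each coefficient $x$ by ${\rm sign}(x)\max\{|x|-t/2,0\}$. This is the Iterative Soft-Thresholding Algorithm (ISTA) of \cite{Daubechies2004} with a threshold that follows the residual; a version for groups of variables appears already in \cite{Bunea2014}. In \cite{Boccacci2025} the scheme is derived by majorisation-minimisation for $\tau\leq1/\|A\|^2$, and it is shown to converge in finite dimension for all $\tau<2/\|A\|^2$. The limit is proved to be a minimiser on condition that the residuals do not tend to zero, and the convergence rate given there involves an unknown lower bound on the $\sigma_k$. The condition cannot be dropped, since every solution of $Af=g$ is a fixed point of (\ref{iter}). The authors give an example of convergence to a wrong point of this kind, but do not expect such behaviour in well-regularised problems.

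In order to fit $m$ generic measurements exactly, one needs at least $m$ coefficients. This leads to the question addressed in the present paper: \emph{how many coefficients can SQRT-ISTA switch on?} For a minimiser $f_*$ of (\ref{phi}) the count is elementary. The optimality condition provides a vector $u$ with $\|u\|\leq1$ such that $(A^*u)_\gamma=\mu\,{\rm sign}(f_{*,\gamma})$ on the support of $f_*$, whence
\begin{equation}\label{mincount}
\|f_*\|_0\leq\|A\|^2/\mu^2
\end{equation}
for all data. In particular, the minimisers have a nonzero residual for almost all $g\in\mathbb{R}^m$ when $\mu>\|A\|/\sqrt m$. The same computation shows that one step of (\ref{iter}) creates at most $\|A\|^2/\mu^2$ new coefficients. However, it does not prevent them from accumulating. When the residual decays geometrically, the thresholds are summable, and a coefficient created at an early stage may never be removed.

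The results we know of on the size of supports are of three kinds. Some concern the minimisers, for the square-root Lasso \cite{Belloni2014} or for the Lasso \cite{Foucart2023}. Others concern ISTA with a fixed threshold and locate the support after sufficiently many iterations \cite{Bredies2008,Garrigos2017}. Those of the third kind control all the iterates, but they require a sparse underlying object and restricted eigenvalue or restricted isometry assumptions \cite{Xiao2013,Balavoine2014,Li2016}. The closest to our subject is the work of Li et al. \cite{Li2016} on proximal gradient descent for (\ref{phi}). For sub-Gaussian designs, they prove that the iterates stay sparse and away from the set $Af=g$, provided that the starting point is sparse and already close to the true object. Lower bounds on restricted eigenvalues are generally not available for inverse problems, and we will not use any.

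In Section \ref{sparsity} we prove that, for $f_0=0$ and $\tau\leq1/\|A\|^2$, the limit of (\ref{iter}) obeys the bound (\ref{mincount}) multiplied by $2$, and that all iterates obey it multiplied by $4$. It follows that the algorithm finds a minimiser for almost all data when
\begin{equation}\label{safe}
\mu\geq\sqrt{2/m}\;\|A\|,
\end{equation}
a condition which can be checked before the data are seen. In Section \ref{optimality} we show that the factor $2$ cannot be lowered, even for matrices with orthonormal rows. Between $\|A\|/\sqrt m$ and $\sqrt{2/m}\,\|A\|$, the algorithm can therefore fit the data exactly although no minimiser does. Section \ref{groups} deals with groups of variables, and Section \ref{conclusion} with the questions that remain open.

\section{Sparsity of the iterates and of their limit}
\label{sparsity}

\subsection{Counting the nonzero coefficients}

We denote by $Q(f)$ the subdifferential of $\mu\|\cdot\|_1$ at $f$. It consists of the $q\in\mathcal{F}$ such that $q_\gamma=\mu\,{\rm sign}(f_\gamma)$ if $f_\gamma\neq0$ and $|q_\gamma|\leq\mu$ otherwise. Thus
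\begin{equation}\label{count}
\mu^2\|f\|_0\leq\|q\|^2\qquad\mbox{for all } q\in Q(f),
\end{equation}
and our task is to find a small element of $Q(f_k)$.

If $\sigma_k=0$ for some $k$, the iterates are constant from that index on. We put $r_k=g-Af_k$ and, as long as $\sigma_k>0$,
\begin{equation}
u_k=\frac{r_k}{\sigma_k},\qquad \theta_k=\frac{\sigma_{k+1}}{\sigma_k},\qquad v_k=\frac{f_{k+1}-f_k}{\tau\sigma_k}.
\end{equation}
By the definition of soft-thresholding, the update (\ref{iter}) then reads
\begin{equation}\label{qdef}
q_{k+1}:=A^*u_k-v_k\in Q(f_{k+1}).
\end{equation}
For a finitely supported $f$ with $Af\neq g$, we also introduce the ``slope''
\begin{equation}\label{slope}
\omega(f)=\dist\left(0,\partial\Phi_\mu(f)\right)=\dist\left(\frac{A^*(g-Af)}{\|g-Af\|},\,Q(f)\right),
\end{equation}
which is easily computed coefficient by coefficient.

For a data term with a Lipschitz continuous gradient, the slope is known not to increase along proximal gradient iterations; see \cite{Taylor2018,Zhang2019} and \cite[Theorem 3.1]{Chen2022}. The data term of (\ref{phi}) does not have this property. In the next lemma we follow the argument of \cite{Chen2022}, replacing the cocoercivity of the gradient by an exact identity for unit vectors.

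\begin{lemma}\label{monot}
If $f_k$ is finitely supported and $\sigma_k>0$, then $\|v_k\|\leq\omega(f_k)$. If moreover $\sigma_{k+1}>0$, then
\begin{equation}\label{monoteq}
\omega(f_{k+1})^2\leq\|v_k\|^2-\left(\frac{1+\theta_k}{\tau}-\|A\|^2\right)\|u_{k+1}-u_k\|^2.
\end{equation}
\end{lemma}
{\em Proof:} Let $q\in Q(f_k)$. Since subdifferentials are monotone, we have $(q_{k+1}-q,v_k)\geq0$. By (\ref{qdef}), this means that $\|v_k\|^2\leq(A^*u_k-q,v_k)$. Hence $\|v_k\|\leq\|A^*u_k-q\|$, which proves the first claim.

For the second claim, we note that $\tau Av_k=u_k-\theta_ku_{k+1}$. As $u_k$ and $u_{k+1}$ have norm one,
\begin{eqnarray}
2\tau(Av_k,u_{k+1}-u_k)&=&-2(1+\theta_k)\left[1-(u_k,u_{k+1})\right]\nonumber\\
&=&-(1+\theta_k)\|u_{k+1}-u_k\|^2.
\end{eqnarray}
By (\ref{qdef}), $\omega(f_{k+1})$ is at most the norm of $A^*u_{k+1}-q_{k+1}=v_k+A^*(u_{k+1}-u_k)$. Expanding the square of this norm gives (\ref{monoteq}).
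\QED

The two terms of $q_{k+1}$ are now under control. The angle between them is governed by the variation of the residual.

\begin{proposition}\label{budget}
Let $0<\tau\leq1/\|A\|^2$, let $f_0$ be finitely supported with $\sigma_0>0$, and set $\omega_0=\omega(f_0)$. Then, for all $k$,
\begin{equation}\label{steps}
\|f_{k+1}-f_k\|\leq\tau\omega_0\sigma_k
\end{equation}
and
\begin{equation}\label{four}
\mu^2\|f_{k+1}\|_0\leq(\|A\|+\omega_0)^2.
\end{equation}
Whenever $\sigma_k>0$, we also have
\begin{equation}\label{two}
\mu^2\|f_{k+1}\|_0\leq\|A\|^2+\omega_0^2-\frac{2}{\tau}\left(1-\frac{\sigma_{k+1}}{\sigma_k}\right).
\end{equation}
\end{proposition}
{\em Proof:} It suffices to consider the indices for which $\sigma_k>0$. All iterates are finitely supported, by (\ref{count}) and (\ref{qdef}). The bracket in (\ref{monoteq}) is nonnegative, so that Lemma \ref{monot} yields by induction $\|v_k\|\leq\omega(f_k)\leq\omega_0$. This is (\ref{steps}). It also gives $\|q_{k+1}\|\leq\|A\|+\omega_0$, and (\ref{four}) follows from (\ref{count}). Finally,
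\begin{equation}
\tau(A^*u_k,v_k)=\frac{(u_k,r_k-r_{k+1})}{\sigma_k}\geq1-\theta_k.
\end{equation}
Inserting this in $\|q_{k+1}\|^2=\|A^*u_k\|^2+\|v_k\|^2-2(A^*u_k,v_k)$, we obtain (\ref{two}).
\QED

Soft-thresholding strictly decreases the norm of any nonzero vector. For $f_0=0$ and $g\neq0$ we thus have
\begin{equation}\label{zero}
\omega_0=\|S_{2\mu}(A^*u_0)\|<\|A\|.
\end{equation}
With $\tau=1/\|A\|^2$, the inequality (\ref{two}) then becomes
\begin{equation}\label{feedback}
\sigma_{k+1}\geq\frac{\mu^2\,\|f_{k+1}\|_0}{2\|A\|^2}\;\sigma_k.
\end{equation}
In other words, an iterate with more than $2\|A\|^2/\mu^2$ nonzero coefficients forces the residual, and with it the threshold, to go up.

\subsection{Consequences for convergence}

We need the following inequality, which is established in \cite{Boccacci2025} in the proof of the convergence rate. We include a short derivation to make clear that it holds in any dimension.

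\begin{lemma}\label{fejer}
If $0<\tau\leq1/\|A\|^2$ and $\sigma_k>0$, then for all $f\in\mathcal{F}$
\begin{equation}\label{fejereq}
2\tau\sigma_k\left[\Phi_\mu(f_{k+1})-\Phi_\mu(f)\right]\leq\|f_k-f\|^2-\|f_{k+1}-f\|^2.
\end{equation}
\end{lemma}
{\em Proof:} We have $\Phi_\mu(f)\geq(u_k,g-Af)+(q_{k+1},f)=(u_k,g)-(v_k,f)$. At $f=f_{k+1}$, the difference between the two sides is
\begin{equation}
\sigma_{k+1}-(u_k,r_{k+1})\leq\frac{\|r_{k+1}-r_k\|^2}{2\sigma_k}\leq\frac{\|f_{k+1}-f_k\|^2}{2\tau\sigma_k}.
\end{equation}
The left-hand side of (\ref{fejereq}) is therefore at most $2(f_{k+1}-f_k,f-f_{k+1})+\|f_{k+1}-f_k\|^2$, which equals the right-hand side.
\QED

Let $\Sigma_n=\{f:\|f\|_0\leq n\}$. This set is weakly closed, since weak convergence implies the convergence of each coefficient. We denote by
\begin{equation}
e_n(g)=\inf_{f\in\Sigma_n}\|Af-g\|
\end{equation}
the error of the best fit of the data with $n$ coefficients.

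\begin{proposition}\label{limit}
Under the assumptions of Proposition \ref{budget}, let $n$ be the integer part of $(\|A\|^2+\omega_0^2)/\mu^2$.
\begin{itemize}
\item[(i)] The iterates converge weakly to some $f_\infty\in\Sigma_n$, which minimises $\Phi_\mu$ or satisfies $Af_\infty=g$.
\item[(ii)] We have $\sigma_{\min}:=\inf_k\sigma_k\geq\min\{\sigma_0,e_n(g)\}$.
\item[(iii)] If $g\notin A\Sigma_n$, then $\sigma_{\min}>0$, $f_\infty$ is a minimiser, $\omega(f_k)\to0$ and
\begin{equation}\label{rate}
\Phi_\mu(f_k)-\Phi_\mu(f_\infty)\leq\frac{\|f_0-f_\infty\|^2}{2\tau\sigma_{\min}k}.
\end{equation}
\end{itemize}
\end{proposition}
{\em Proof:} If $\sum_k\sigma_k<\infty$, then by (\ref{steps}) the iterates form a Cauchy sequence, and their limit satisfies $Af_\infty=g$.

Suppose now that $\sum_k\sigma_k=\infty$, so that no $\sigma_k$ vanishes. Being convex, lower semicontinuous and coercive, $\Phi_\mu$ has minimisers; let $f_*$ be any of them. Taking $f=f_k$ and then $f=f_*$ in (\ref{fejereq}), we see that $\Phi_\mu(f_k)$ and $\|f_k-f_*\|$ are nonincreasing, and by summation that
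\begin{equation}\label{sumrate}
\Phi_\mu(f_k)-\Phi_\mu(f_*)\leq\frac{\|f_0-f_*\|^2}{2\tau(\sigma_0+\dots+\sigma_{k-1})}\longrightarrow0.
\end{equation}
Every weak cluster point of the iterates is thus a minimiser. As the distance to each minimiser is nonincreasing, the whole sequence converges weakly to one of them \cite[Theorem 5.5]{Bauschke2011}.

It remains to count the coefficients of $f_\infty$. If $\sigma_{\min}>0$, then $f_\infty$ is a minimiser and belongs to $\Sigma_n$ by (\ref{mincount}). If $\sigma_{\min}=0$, we use the following consequence of (\ref{two}):
\begin{equation}\label{descent}
\sigma_{k+1}<\sigma_k\quad\Longrightarrow\quad f_{k+1}\in\Sigma_n.
\end{equation}
For $0<\eta<\sigma_0$, let $k(\eta)$ be the first index for which $\sigma_k\leq\eta$. Then $f_{k(\eta)}\in\Sigma_n$. When $\eta\to0$, either $k(\eta)\to\infty$ or $k(\eta)$ reaches an index from which the iterates are constant. In both cases $f_{k(\eta)}$ tends weakly to $f_\infty$, so that $f_\infty\in\Sigma_n$ and $Af_\infty=g$. This proves (i).

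Statement (ii) follows from (\ref{descent}) by induction. As for (iii), we have just seen that $\sigma_{\min}=0$ implies $g\in A\Sigma_n$. Hence $\sigma_{\min}>0$, and (\ref{sumrate}) gives (\ref{rate}). Moreover, (\ref{fejereq}) with $f=f_k$ reads $\tau\sigma_k\|v_k\|^2\leq2[\Phi_\mu(f_k)-\Phi_\mu(f_{k+1})]$, whence $\omega(f_{k+1})\leq\|v_k\|\to0$.
\QED

We can now state our first main result.

\begin{theorem}\label{main}
Let $f_0=0$ and $0<\tau\leq1/\|A\|^2$, and let $N$ be the largest integer strictly smaller than $2\|A\|^2/\mu^2$. For all $g\in\mathcal{G}$, the iterates (\ref{iter}) and their weak limit $f_\infty$ satisfy
\begin{equation}\label{maineq}
\|f_k\|_0<\frac{4\|A\|^2}{\mu^2},\qquad\|f_\infty\|_0<\frac{2\|A\|^2}{\mu^2},\qquad\sigma_k\geq e_N(g).
\end{equation}
Unless $g$ is a linear combination of at most $N$ of the vectors $A\varphi_\gamma$, the residuals are bounded away from zero and $f_\infty$ minimises $\Phi_\mu$. In particular, if $\mathcal{G}=\mathbb{R}^m$ and $\mu\geq\sqrt{2/m}\,\|A\|$, this is the case for Lebesgue-almost all $g$.
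\end{theorem}
{\em Proof:} The case $g=0$ is trivial. Otherwise we apply Propositions \ref{budget} and \ref{limit}. By (\ref{zero}) we have $\omega_0<\|A\|$ and hence $n\leq N$, while $\sigma_0=\|g\|\geq e_N(g)$. Under the last assumption, $N\leq m-1$ and $A\Sigma_N$ is a countable union of proper subspaces of $\mathbb{R}^m$.
\QED

When $\mathcal{G}$ is infinite-dimensional, the exceptional data lie in a countable union of finite-dimensional subspaces, however small $\mu$ may be.

\begin{remark}
The last bound in (\ref{maineq}) allows one to estimate in advance the constant $\sigma_{\min}$ in the rate (\ref{rate}), which is the rate of \cite{Boccacci2025}. For instance, let $A$ be an $m\times d$ matrix with $N<m$ and $N\leq d$, and let $g$ be any fixed vector corrupted by white Gaussian noise of variance $\varsigma^2$. Then, for all $t>0$,
\begin{equation}
{\rm Prob}\left\{\sigma_{\min}\leq t\,\varsigma\sqrt{m-N}\right\}\leq{d\choose N}\left(t\sqrt{\rm e}\right)^{m-N}.
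\end{equation}
Indeed, given $N$ columns, let $Z$ be the projection of $g/\varsigma$ on a subspace of dimension $m-N$ orthogonal to them. Whatever the mean of $Z$, the expectation of $\exp(-\|Z\|^2/2t^2)$ is at most $t^{m-N}$. We conclude by Markov's inequality and a union bound.
\end{remark}

\begin{remark}
The bounds do not hold for ISTA applied to the equivalent Lasso problem, whose parameter is $\tilde\mu=2\mu\|Af_*-g\|$. Let $A$ have two rows, the second being zero and the first being $2^{-1/2}(1,l^{-1/2},\dots,l^{-1/2})\in\mathbb{R}^{l+1}$ with $l\geq2$. Take $\mu=1/2$ and $g=(1,\eta)$ with $0<\eta<l^{-1/2}$. Then $g-Af_*=(\eta,\eta)$ and $\tilde\mu=\sqrt2\,\eta$. The first ISTA iterate $S_{\tau\tilde\mu}(\tau A^*g)$ has $l+1$ nonzero coefficients, whereas $4\|A\|^2/\mu^2=16$.
\end{remark}

\begin{remark}
Some condition on the starting point is necessary. Let $A=2^{-1/2}(I\ \ I)$, $\tau\leq1$ and $f_0=(c\one,-c\one)$, where $\one=(1,\dots,1)$ and $c>(1+\mu)\|g\|$. The vector of signs of $f_0$ lies in the null space of $A$. As long as these signs persist, we thus have $r_{k+1}=(1-\tau)r_k$, and each coefficient moves by at most $\tau(1+\mu)\sigma_k$ at step $k$. These displacements add up to less than $c$. Hence the signs never change, and the limit is an exact fit which is not a minimiser, for all $g$ and all $\mu$.
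\end{remark}

\subsection{Warm starts and restricted norms}

The factor $2$ in Theorem \ref{main} is the sum of two contributions, one of which is due to the initial slope $\omega_0$. This contribution can be reduced by first running the algorithm with a larger parameter. Continuation is a standard device \cite{Xiao2013,Li2016}; here a very short sequence of parameters gives access to the whole range $\mu>\|A\|/\sqrt m$.

\begin{proposition}\label{warm}
Let $\mathcal{G}=\mathbb{R}^m$, $g\notin A\Sigma_{m-1}$, $0<\tau\leq1/\|A\|^2$ and $m\mu^2=(1+\epsilon^2)\|A\|^2$ with $0<\epsilon<1$. Set $\epsilon_0=1$ and $\epsilon_i=\max\{\epsilon,2^{-2^{i-1}}\}$ for $i\geq1$. Let $p$ be the first index with $\epsilon_p=\epsilon$, and define $\mu_i>0$ by $m\mu_i^2=(1+\epsilon_i^2)\|A\|^2$.

Starting from zero, run (\ref{iter}) successively with the parameters $\mu_0,\dots,\mu_p=\mu$, passing from $\mu_i$ to $\mu_{i+1}$ as soon as the slope for $\mu_i$ is at most $\epsilon_{i+1}\|A\|/2$. Then each of the first $p$ runs stops after finitely many steps, and the last one converges weakly to a minimiser of $\Phi_\mu$.
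\end{proposition}
{\em Proof:} Let $\omega^{(i)}$ be the slope (\ref{slope}) for the parameter $\mu_i$. We show by induction that run $i$ starts at a point with nonzero residual where $\omega^{(i)}<\epsilon_i\|A\|$. The integer $n$ of Proposition \ref{limit} is then smaller than $m$, and part (iii) of that proposition gives all the claims about this run.

For $i=0$ we use (\ref{zero}). Let $f$ be the last iterate of run $i<p$ and put $t=\mu_{i+1}/\mu_i$. The change of parameter multiplies $Q(f)$ by $t$, so that
\begin{equation}
\omega^{(i+1)}(f)\leq(1-t)\|A\|+t\,\omega^{(i)}(f)\leq\left(1-t+\epsilon_{i+1}/2\right)\|A\|.
\end{equation}
It suffices to check that $1-t<\epsilon_{i+1}/2$. For $i=0$, this follows from $t\geq\sqrt{5/8}>3/4$. For $i\geq1$, it follows from $t>(1+\epsilon_i^2)^{-1/2}\geq1-\epsilon_i^2/2$ and $\epsilon_i^2\leq\epsilon_{i+1}$.
\QED

Notice that the number of runs grows only like $\log_2\log_2(1/\epsilon)$ when $\epsilon\to0$.

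For very underdetermined problems, $\|A\|$ can be much larger than the norm of $A$ on sparse vectors. The latter is sufficient for our purpose, including for the choice of the stepsize.

\begin{proposition}\label{restricted}
Let $L\geq\mu$ be such that $\|Af\|\leq L\|f\|$ whenever $\|f\|_0\leq6L^2/\mu^2$. Then Theorem \ref{main} holds with $\|A\|$ replaced everywhere by $L$.
\end{proposition}
{\em Proof:} Let $P_T$ be the projection on the coefficients with indices in $T$. For $\|u\|\leq1$, the set $E(u)=\{\gamma:|(A^*u)_\gamma|\geq\mu\}$ has at most $L^2/\mu^2$ elements. Otherwise it would contain a set $T$ of $\lfloor L^2/\mu^2\rfloor+1\leq2L^2/\mu^2$ indices, for which $\|P_TA^*u\|>L\geq\|AP_T\|$. This gives (\ref{mincount}) and (\ref{zero}) with $L$ in place of $\|A\|$.

Assume that $\sigma_k>0$, $\omega(f_k)\leq\omega_0$ and $\|f_k\|_0<4L^2/\mu^2$. Let $T$ be the union of the support of $f_k$, of $E(u_k)$ and, if $\sigma_{k+1}>0$, of $E(u_{k+1})$. This set contains the support of $f_{k+1}$, and $\|AP_T\|\leq L$. Replacing $A$ by $AP_T$ changes neither the step from $f_k$ to $f_{k+1}$ nor the slopes at these two points, because the indices outside $T$ do not contribute to (\ref{slope}). Lemma \ref{monot} and the proof of Proposition \ref{budget}, applied to $AP_T$, therefore give (\ref{steps})--(\ref{two}) with $L$ in place of $\|A\|$, and they carry the assumption over to $k+1$ if $\sigma_{k+1}>0$.

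Finally, Lemma \ref{fejer} only requires $\tau\|A(f_{k+1}-f_k)\|^2\leq\|f_{k+1}-f_k\|^2$, which holds since $f_{k+1}-f_k$ is supported in $T$. The proofs of Proposition \ref{limit} and Theorem \ref{main} are then unchanged.
\QED

\section{Optimality of the constant}
\label{optimality}

\subsection{Construction of the matrix}

We now build matrices for which the iteration started from zero retains almost $2\|A\|^2/\mu^2$ coefficients. They consist of independent blocks, coupled only through the threshold, and the data will have very different sizes in different blocks. Each block contains one large entry and many small ones. The large entry sets the speed at which the residual of the block decays. We tune it so that this residual decays slightly more slowly than the threshold. The coefficients attached to the small entries are then switched on, while those of the previous blocks are already too large to be removed.

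We fix $0<\lambda<2$ and $\lambda/2<\vartheta<1$, choose an integer $K\geq1$ with $\lambda(K+1)<2\vartheta K$, and set
\begin{equation}
J=K^2,\qquad c_j=\vartheta\,\frac{K+j}{K^2+K},\qquad j=1,\dots,J.
\end{equation}
Thus $0<c_j\leq c_J=\vartheta$. For $j\leq K^2$ we have $\sum_{i\leq j}(K+i)\leq(K+j)^2/2$, and therefore
\begin{equation}\label{cj}
\frac{\lambda}{J}\sum_{i=1}^jc_i\leq\frac{\lambda(K+1)}{2\vartheta K}\,c_j^2<c_j^2.
\end{equation}

Given a large integer $m$, we write $m=n_1+\dots+n_J$ with integers $n_j$ such that $|n_j-m/J|<1$, and we define the unit vectors
\begin{equation}
a^{(j)}=\left(\sqrt{1-c_j},\alpha_j,\dots,\alpha_j\right)\in\mathbb{R}^{n_j+1},\qquad\alpha_j=\sqrt{c_j/n_j}.
\end{equation}
Let $A_j$ be an $n_j\times(n_j+1)$ matrix whose first (``leading'') row is $a^{(j)}$ and whose other (``auxiliary'') rows form an orthonormal basis of the space of vectors $(0,z_1,\dots,z_{n_j})$ with $\sum_iz_i=0$. We take for $A$ the block-diagonal matrix with blocks $A_1,\dots,A_J$. It has size $m\times(m+J)$ and satisfies $AA^*=I$. We also put $B_0=0$ and
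\begin{equation}
b_j=\mu\|a^{(j)}\|_1,\qquad B_j=(b_1^2+\dots+b_j^2)^{1/2},\qquad t_j=\mu/\alpha_j.
\end{equation}

Since $\|a^{(j)}\|_1=\sqrt{1-c_j}+\sqrt{c_jn_j}$, the ratio $\|a^{(j)}\|_1^2/m$ tends to $c_j/J$ when $m\to\infty$. By (\ref{cj}), there is thus an $m_0$ such that, for all $m\geq m_0$ and all $0<\mu\leq\sqrt{\lambda/m}$,
\begin{equation}\label{key}
B_j<c_j\quad\mbox{and}\quad\alpha_j<\sqrt{1-c_j},\qquad j=1,\dots,J.
\end{equation}
We fix such $m$ and $\mu$, as well as $0<\tau\leq1$, and we write $B=B_J$. The vector $\one$ is orthogonal to the auxiliary rows, and none of its blocks is proportional to the corresponding leading row. Hence
\begin{equation}\label{ones}
\mu\|A\one\|=B<\vartheta\qquad\mbox{and}\qquad\one\notin{\rm range}(A^*).
\end{equation}

\subsection{Behaviour of the iteration}

Throughout this subsection $f_0=0$. We call the data ``admissible'' if they vanish on the auxiliary rows and take a value $g_j\geq0$ on the leading row of each block $j$. We denote by $\rho_{k,j}$ the component of $r_k$ on that row.

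\begin{lemma}\label{sandwich}
For admissible data, all $f_k$ are nonnegative, all $r_k$ are admissible, and
\begin{eqnarray}
\rho_{k+1,j}&\leq&(1-\tau)\rho_{k,j}+\tau b_j\sigma_k,\label{upper}\\
\rho_{k+1,j}&\geq&(1-\tau)\rho_{k,j}+\tau c_j\min\{\rho_{k,j},t_j\sigma_k\}.\label{lower}
\end{eqnarray}
In particular,
\begin{equation}\label{contract}
\sigma_{k+1}\leq\left[1-\tau(1-B)\right]\sigma_k.
\end{equation}
\end{lemma}
{\em Proof:} Assume that $f_k\geq0$ and that $r_k$ is admissible, as is the case for $k=0$. For an index $\gamma$ of block $j$, let $a_\gamma>0$ be the corresponding entry of $a^{(j)}$. Then $(A^*r_k)_\gamma=a_\gamma\rho_{k,j}\geq0$ and
\begin{equation}\label{update}
f_{k+1,\gamma}=\max\left\{0,\,f_{k,\gamma}+\tau(a_\gamma\rho_{k,j}-\mu\sigma_k)\right\}.
\end{equation}
The last $n_j$ coefficients of the block start from zero and undergo the same updates. They remain equal to each other, so that $r_{k+1}$ vanishes on the auxiliary rows. By (\ref{update}), the increment $\delta_\gamma=f_{k+1,\gamma}-f_{k,\gamma}$ satisfies
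\begin{equation}
a_\gamma\rho_{k,j}-\mu\sigma_k\leq\delta_\gamma/\tau\leq a_\gamma\rho_{k,j}-\min\{a_\gamma\rho_{k,j},\mu\sigma_k\}.
\end{equation}
We insert these bounds in $\rho_{k+1,j}=\rho_{k,j}-\sum_\gamma a_\gamma\delta_\gamma$ and use $\sum_\gamma a_\gamma^2=1$. The first bound gives (\ref{upper}). The second gives (\ref{lower}) if we keep the minimum only for the $n_j$ entries equal to $\alpha_j$. In particular $\rho_{k+1,j}\geq0$, which completes the induction. Finally, (\ref{contract}) follows from (\ref{upper}) by the triangle inequality.
\QED

By (\ref{update}), a block with $g_j=0$ stays at zero. By (\ref{lower}), a block with $g_j>0$ has $\rho_{k,j}>0$ for all $k$. The next lemma shows that the last block carrying data is eventually switched on entirely, however small these data are.

\begin{lemma}\label{activation}
Let the data be admissible, with $g_j>0$ and $g_i=0$ for $i>j$. Then, from some index on, every coefficient of block $j$ increases strictly at each step.
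\end{lemma}
{\em Proof:} We write $c$, $t$, $\rho_k$ for $c_j$, $t_j$, $\rho_{k,j}$. Since $a_\gamma\geq\alpha_j$ in (\ref{update}), it is enough to show that $\rho_k>t\sigma_k$ for all large $k$.

We have $ct=\mu\sqrt{cn_j}\leq b_j$, and (\ref{key}) gives $B_{j-1}^2=B_j^2-b_j^2<c^2(1-t^2)$. Thus $t<1$ and, with $s=\sqrt{1-t^2}$,
\begin{equation}
\kappa:=\frac{1-\tau+\tau B_{j-1}/s}{1-\tau+\tau c}<1.
\end{equation}
Let $p_k=(\sigma_k^2-\rho_k^2)^{1/2}$ be the norm of the residual in the first $j-1$ blocks, and let $x_k=p_k/\rho_k$. The desired inequality $\rho_k>t\sigma_k$ is equivalent to $p_k<s\sigma_k$, and also to $x_k<s/t$. By (\ref{upper}) and (\ref{lower}),
\begin{eqnarray}
p_{k+1}&\leq&(1-\tau)p_k+\tau B_{j-1}\sigma_k\nonumber\\
&\leq&(1-\tau+\tau B_{j-1}/s)\max\{p_k,s\sigma_k\},\\
\rho_{k+1}&\geq&(1-\tau+\tau c)\min\{\rho_k,t\sigma_k\}.
\end{eqnarray}
The ratio of this maximum to this minimum equals $x_k$ if $x_k\geq s/t$, and equals $s/t$ otherwise. Hence $x_{k+1}\leq\kappa\max\{x_k,s/t\}$. It follows that $x_k$ falls below $s/t$ after finitely many steps and stays there.
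\QED

Applying this lemma to one block after the other, we obtain our second main result.

\begin{theorem}\label{sharp}
Let $0<\lambda<2$. There exist integers $J$ and $m_0$ and, for each $m\geq m_0$, an $m\times(m+J)$ matrix $A$ with orthonormal rows having the following property. For all $0<\mu\leq\sqrt{\lambda/m}$ and $0<\tau\leq1$, there is a nonempty open set of data $g\in\mathbb{R}^m$ for which the iteration (\ref{iter}) started from zero converges to a solution of $Af=g$ which has $m+J$ nonzero coefficients and does not minimise $\Phi_\mu$.
\end{theorem}
{\em Proof:} Let $A$ be as above and consider the ``margins''
\begin{equation}
M_{k,\gamma}=f_{k,\gamma}-\frac{\sigma_k}{1-B}.
\end{equation}
For fixed $k$, they depend continuously on $g$. For all data, (\ref{steps}) and (\ref{zero}) give $|f_{k+1,\gamma}-f_{k,\gamma}|\leq\tau\sigma_k$. Consequently, no margin decreases at a step where (\ref{contract}) holds.

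We claim that, for $j=0,\dots,J$, there are admissible data with $g_i=0$ for $i>j$, and an index $k_j$, such that all margins in the first $j$ blocks are positive at $k=k_j$. For $j=0$ there is nothing to prove. Given such data for $j-1$, we replace $g_j=0$ by a positive value, so small that the margins in the first $j-1$ blocks are still positive at $k=k_{j-1}$. By Lemma \ref{sandwich}, they remain positive afterwards, and $\sigma_k\to0$. By Lemma \ref{activation}, the coefficients of block $j$ are eventually positive and increasing. Their margins thus become positive too, which proves the claim.

For $j=J$, we obtain data for which all margins are positive at $k=k_J$. By continuity, this remains true for all data in an open neighbourhood, admissible or not. Let $g$ be in this neighbourhood, and suppose that all margins are positive at some index $k$. If $\sigma_k>0$, then $f_{k+1,\gamma}\geq f_{k,\gamma}-\tau\sigma_k>0$ for all $\gamma$, so that $q_{k+1}=\mu\one$. By (\ref{qdef}) and $AA^*=I$, we get
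\begin{equation}\label{linear}
r_{k+1}=(1-\tau)r_k+\tau\sigma_kAq_{k+1},
\end{equation}
and (\ref{contract}) follows from (\ref{ones}). It is trivially true if $\sigma_k=0$. By induction, (\ref{contract}) holds for all $k\geq k_J$, and the margins do not decrease from that index on.

Hence $Af_\infty=g$ and all coefficients of $f_\infty$ are positive. If $f_\infty$ were a minimiser, the optimality condition would give $\mu\one=A^*u$ for some $u$, contradicting (\ref{ones}).
\QED

For $\mu=\sqrt{\lambda/m}$, this limit has more than $\lambda\|A\|^2/\mu^2$ nonzero coefficients. The constant $2$ is therefore optimal both in (\ref{maineq}) and in (\ref{safe}), for each value of $\tau\|A\|^2$ in $]0,1]$. The term of (\ref{two}) which involves the decay of the residual is accurate as well. Indeed, for large $k$, the left-hand side of (\ref{two}) exceeds $\lambda$, while by (\ref{contract}) its right-hand side is less than $2\vartheta$, which can be taken arbitrarily close to $\lambda$.

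\begin{remark}
Let $1<\lambda<2$ and $\mu=\sqrt{\lambda/m}$. By (\ref{mincount}), the minimisers have fewer than $m$ nonzero coefficients. For almost all data in the open set of Theorem \ref{sharp}, every minimiser thus has a nonzero residual, and yet $\sigma_k\to0$. The hypothesis $\lim_k\sigma_k>0$ in the convergence theorem of \cite{Boccacci2025} can therefore not be replaced by the same hypothesis on the minimisers, even if $f_0=0$ and $AA^*=I$.
\end{remark}

\section{Extension to groups of variables}
\label{groups}

Let now $A$ be an $m\times d$ matrix, and let $f\in\mathbb{R}^d$ be split into disjoint groups $f^{(j)}$ of sizes $d_j$. Given weights $w_j>0$, the group square-root Lasso \cite{Bunea2014} minimises
\begin{equation}
\Phi^{\rm G}_\mu(f)=\|Af-g\|+\mu\sum_jw_j\|f^{(j)}\|.
\end{equation}
The corresponding iteration \cite{Bunea2014,Boccacci2025} is
\begin{equation}\label{itergroup}
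f^{(j)}_{k+1}=S^{\rm G}_{2\tau\mu w_j\sigma_k}\left(f_k^{(j)}+\tau[A^*(g-Af_k)]^{(j)}\right),
\end{equation}
where $S^{\rm G}_t(x)$ has the direction of $x$ and the norm $\max\{\|x\|-t/2,0\}$. In place of $\|f\|_0$ we use the sum $W(f)$ of the $w_j^2$ over the groups for which $f^{(j)}\neq0$.

\begin{theorem}\label{maingroup}
Let $f_0=0$ and $0<\tau\leq1/\|A\|^2$. For all data, the iteration (\ref{itergroup}) converges, and
\begin{equation}
W(f_k)<\frac{4\|A\|^2}{\mu^2},\qquad W(f_\infty)<\frac{2\|A\|^2}{\mu^2}.
\end{equation}
If $d_j\leq Dw_j^2$ for all $j$ and $\mu\geq\sqrt{2D/m}\,\|A\|$, then $f_\infty$ minimises $\Phi^{\rm G}_\mu$ for almost all $g$. For unit weights and groups of any given common size $D$, the constant $2$ cannot be lowered in either statement.
\end{theorem}
{\em Proof:} Let $Q(f)$ be the subdifferential of the new penalty. Its elements satisfy $\|q^{(j)}\|=\mu w_j$ on each nonzero group, so that (\ref{count}) and (\ref{mincount}) hold with $W$ in place of $\|\cdot\|_0$. The inclusion (\ref{qdef}) and Lemmas \ref{monot} and \ref{fejer} only use the facts that the penalty is a norm and that the thresholding is its prox. The inequality $\omega_0<\|A\|$ holds because $Q(0)$ contains a ball centred at the origin. Finally, the sublevel sets of $W$ are closed. The proofs of Propositions \ref{budget} and \ref{limit} thus apply, with $\Sigma_n$ replaced by $\{f:\mu^2W(f)\leq\|A\|^2+\omega_0^2\}$. They give the two bounds, and show that $f_\infty$ is a minimiser unless $Af_\infty=g$. Under the stated condition on $\mu$ we have $\|f_\infty\|_0\leq DW(f_\infty)<m$, so that $Af_\infty=g$ is possible only for a null set of data.

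To prove optimality, take $A$, $\mu$, $g$ and $f_\infty$ from the proof of Theorem \ref{sharp}, with $m'$ rows and $\mu^2=\lambda/m'$. Let $\tilde A=A\otimes I_D$, the $D$ copies of each coefficient forming a group. This matrix has $m=Dm'$ orthonormal rows, and $\mu^2=\lambda D/m$. For a unit vector $z\in\mathbb{R}^D$ and the data $g\otimes z$, the iterates (\ref{itergroup}) are the tensor products of the former iterates with $z$. They converge to $\bar f=f_\infty\otimes z$.

Near $\bar f$, the set $Q(f)$ has a single element $q(f)$, which depends continuously on $f$. By (\ref{ones}), there is an $R>0$ such that, for $\|f-\bar f\|\leq R$, all groups of $f$ are nonzero, $\|\tilde Aq(f)\|\leq\vartheta$ and $q(f)\notin{\rm range}(\tilde A^*)$. For arbitrary data, consider the condition
\begin{equation}\label{trap}
\|f_k-\bar f\|+\frac{\sigma_k}{1-\vartheta}<R.
\end{equation}
Since $\|f_{k+1}-f_k\|\leq\tau\sigma_k$, it implies $\|f_{k+1}-\bar f\|<R$. Then (\ref{linear}), written for $\tilde A$, gives $\sigma_{k+1}\leq[1-\tau(1-\vartheta)]\sigma_k$, and (\ref{trap}) holds at the index $k+1$. Now (\ref{trap}) is satisfied for some $k$ when the data are $g\otimes z$, and hence for all data in a neighbourhood. For these data, the limit is an exact fit within distance $R$ of $\bar f$. It is not a minimiser, and it has more than $m'=\lambda/\mu^2$ nonzero groups.
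\QED

With the usual weights $w_j=\sqrt{d_j}$ \cite{Yuan2006}, one can take $D=1$. The condition on $\mu$ is then (\ref{safe}) again, whatever the sizes of the groups.

\section{Concluding remarks}
\label{conclusion}

Tying the threshold to the residual allows SQRT-ISTA to stop at a wrong point, but it also limits the number of coefficients in use, through the inequality (\ref{feedback}). For $f_0=0$ and $\tau\leq1/\|A\|^2$, the outcome can be summarised in terms of the single quantity $m\mu^2/\|A\|^2$. Below $1$, the minimisers themselves may fit generic data exactly, as they do for $A=I$. Between $1$ and $2$ they no longer do, but a single run of the algorithm still may, and the warm starts of Proposition \ref{warm} prevent this. From $2$ on, a single run is sufficient for every operator and almost all data.

The optimality of the constant $2$ is a worst-case statement for large $m$. The open sets of Theorem \ref{sharp} involve data with several widely separated scales, and we do not claim that they are typical.

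Two questions are left open. First, the best constant in the bound on all iterates lies between $2$ and $4$, and we have determined it only for the limit and for the steps at which the residual does not increase. Second, we do not know whether a bound depending only on $\|A\|/\mu$ and $\tau\|A\|^2$ exists for fixed stepsizes between $1/\|A\|^2$ and $2/\|A\|^2$. Such steps can nevertheless be used with a simple test. By Lemma \ref{monot}, Proposition \ref{budget} remains valid for variable stepsizes $\tau_k$, provided that $\tau_k\|A\|^2\leq1+\sigma_{k+1}/\sigma_k$ for all $k$. The bounds (\ref{four}) and (\ref{two}) are therefore preserved if a long step that violates this inequality is discarded and recomputed with the stepsize $1/\|A\|^2$.

\end{document}
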